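# From bounded gradient paths to bounded predictions: the $n^{2/3}$ threshold for gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of early stopped gradient descent commonly confine the iterates to a ball. In a Hilbert space, this can be guaranteed for about $n^{1/2}$ steps, where $n$ is the sample size. A loss function, however, sees an iterate only through its predictions, and we ask how long these remain bounded. For the logistic, exponential and squared losses, the answer is $n^{2/3}$ steps. This is exactly the threshold for consistency of every prediction under every distribution. Up to a logarithm, it is also the time after which the exponential test error can diverge. For locally strongly convex losses with an $\alpha$-Hölder second derivative, the sharp exponent is $(1+\alpha)/(2+\alpha)$. The proof treats the mean of the gradient path as an inexact gradient iteration.

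## 1 Introduction

Gradient descent on an unpenalized empirical risk is regularized by its stopping time. For least squares, this effect can be read off from a spectral representation of the iterates [YRC07]. For other convex losses there is no such formula. A common substitute is to bound the norm of the iterates and then work on the resulting ball [LRZ16, WYW19, SLS26].

Stankewitz, Mücke and Rosasco [SMR21] give a particularly direct argument of this kind. They regard empirical gradients as inexact population gradients. From gradient concentration [FSS18], they deduce that the path stays in a fixed ball while $\gamma T\lesssim\sqrt n$, where $\gamma$ is the step size and $T$ the number of steps. Their assumptions on the loss are therefore needed only on a bounded interval, which admits the exponential loss. They also argue that a boundedness result of this type seems to be needed to control the variance.

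The argument of the loss is not the iterate $v_t$ but the number $\langle v_t,x\rangle$. In infinite dimensions, a random vector can have a large norm while each fixed linear functional of it is small with high probability. This suggests the following question.

*Once the gradient path has left the ball, how long do its predictions stay bounded?*

We show that for the four losses listed in [SMR21], with bounded labels, they do so until $\gamma T\asymp n^{2/3}$. By then the norm may have grown to order $n^{1/6}$. Beyond this time, predictions can diverge, even in well-specified logistic regression. For the exponential loss the test error can diverge with them, whereas for globally Lipschitz and smooth losses it converges whenever $1\ll\gamma T\ll n$. As the regularity of the second derivative of the loss decreases, the exponent moves continuously from $2/3$ back to $1/2$.

The two thresholds have different causes. The norm grows because small fluctuations accumulate over many directions, and a single prediction hardly notices them. Predictions are eventually spoiled by a bias, which builds up in one deterministic direction.

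Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 presents the tools for the upper bounds, and Section 5 the main construction for the lower bounds. The proofs are in the appendices.

## 2 Learning with gradient descent and the population path

Let $\mathcal H$ be a real separable Hilbert space and $\mathcal Y\subset\mathbb R$. We observe $n\ge3$ independent copies $Z_j=(X_j,Y_j)$ of a random pair $(X,Y)\in\mathcal H\times\mathcal Y$. For a measurable loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$, the population and empirical risks are
$$\mathcal L(w)=\mathbb E\,\ell(Y,\langle X,w\rangle),\qquad \widehat{\mathcal L}(w)=\frac1n\sum_{j=1}^n\ell(Y_j,\langle X_j,w\rangle).$$

**(A1) (Bound):** $\|X\|\le1$ almost surely.

**(A2) (Min):** $\mathcal L$ attains a finite minimum on $\mathcal H$. We write $w_*$ for the minimizer of least norm.

As in [SMR21], the minimum is taken over $\mathcal H$ only, so the model may be misspecified.

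**Definition 2.1 (Gradient paths).** Given $\gamma>0$, set $v_0=w_0=0$ and
$$v_{t+1}=v_t-\gamma\nabla\widehat{\mathcal L}(v_t),\qquad w_{t+1}=w_t-\gamma\nabla\mathcal L(w_t).$$
For $T\ge2$, the estimators are the last iterate $v_T$ and the average $\bar v_T=\frac1T\sum_{t=1}^Tv_t$.

With $\Sigma=\mathbb E[X\otimes X]$, we put
$$\tau=\gamma T,\qquad \rho=\frac\tau n,\qquad \Sigma_\tau=\Sigma+\tau^{-1}I,\qquad \mathcal N=\max\{1,\operatorname{tr}(\Sigma\Sigma_\tau^{-1})\}.$$
We always assume $\tau\ge1$. The effective dimension then satisfies $\mathcal N\le\max\{1,\tau\,\mathbb E\|X\|^2\}\le\tau$.

## 3 Main results and discussion

Primes denote derivatives in the second argument. Let $B=2\|w_*\|+1$.

**(A3) (Conv):** Each $\ell(y,\cdot)$ is convex and differentiable.

**(A4) (Curv):** On $[-B,B]$, each $\ell(y,\cdot)$ is twice differentiable, with $|\ell'|\le L$ and $0<m\le\ell''\le M$.

**(A5) (Hölder):** For some $\alpha\in(0,1]$, all $y$ and all $a,b\in[-B,B]$,
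$$|\ell''(y,a)-\ell''(y,b)|\le K|a-b|^\alpha .$$

For $\gamma\le1/M$, the population path is well defined and satisfies $\|w_t\|\le2\|w_*\|$, see Section 4. The next two assumptions are used only for the risk bound and for a lower bound, respectively.

**(A6) (Growth):** $|\ell'(y,a)|\le Ae^{A|a|}$ for all $y$ and $a$.

**(A7) (Sym):** There are labels $y_\pm$ with $-\ell'(y_+,0)=\ell'(y_-,0)=\lambda>0$.

**Example 3.1 (Losses).** The squared loss and the logistic loss for regression, both with $\mathcal Y=[-1,1]$, satisfy (A3)–(A7) with $\alpha=1$ for every $B$. So do the logistic loss $\log(1+e^{-ya})$ and the exponential loss $e^{-ya}$, with $\mathcal Y=\{-1,1\}$.

Throughout, $c$ and $C$ denote small and large positive constants. They depend only on $\|w_*\|$ and on the constants in the assumptions, and may change from line to line.

### 3.1 Formulation of main results

**Theorem 3.2 (Bounded predictions).** Suppose (A1)–(A5) hold and $\gamma\le1/M$. Let $\delta\in(0,1]$ satisfy
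$$\mathcal N\rho^{1+\alpha}\le c\qquad\text{and}\qquad\rho^\alpha\log^3(n/\delta)\le c.\tag{3.1}$$
Then, for each fixed $x$ with $\|x\|\le1$, with probability at least $1-\delta$,
$$|\langle v_T-w_T,x\rangle|\le C\Big(\sqrt{\rho^\alpha\log(2/\delta)}+\sqrt{\mathcal N\rho^{1+\alpha}}\Big),\tag{3.2}$$
$$\max_{t\le T,\ j\le n}|\langle v_t,X_j\rangle|\le B,\qquad\|v_T-w_*\|^2\le C\big(1+\mathcal N\rho\log(2/\delta)\big).\tag{3.3}$$

Since $\mathcal N\le\tau$, the first condition in (3.1) holds for every distribution once $\gamma T\le c\,n^{(1+\alpha)/(2+\alpha)}$. For fixed $\delta$, the second then holds for large $n$. For $\alpha=1$, the right-hand side of (3.2) is at most
$$C\left(\sqrt{\frac{\gamma T\log(2/\delta)}{n}}+\frac{(\gamma T)^{3/2}}{n}\right).$$

Control of the predictions yields a risk bound without any global Lipschitz or smoothness assumption.

**Theorem 3.3 (Excess risk).** In the setting of Theorem 3.2, suppose also (Growth). With probability at least $1-\delta$, both $z=v_T$ and $z=\bar v_T$ satisfy
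$$\mathcal L(z)-\mathcal L(w_*)\le C\Big(\frac1{\gamma T}+\frac{\mathcal N\log(2/\delta)}n\Big).$$

The first condition in (3.1) cannot be weakened.

**Theorem 3.4 (Lower bounds).** Let $\dim\mathcal H=\infty$. Suppose (Conv) holds, (Curv) and (Hölder) hold on $[-5,5]$, and $\gamma\le1/M$. Assume $\rho\log n\le c$, and let $D$ be an integer with $C/\rho\le D\le\tau$.

(i) Under (Sym), there are a unit vector $x$ and a distribution satisfying (Bound), with $w_*=0$ and $\mathcal N\le D$, such that the following holds. With probability at least $3/4$, both $z=v_T$ and $z=\bar v_T$ satisfy
$$|\langle z,x\rangle|\ge c\sqrt{D\rho^2},\qquad\|z\|^2\ge cD\rho .$$
For the exponential loss, moreover, $\mathcal L(z)\ge\exp(c\rho\sqrt D)/(40n)$ on this event.

(ii) Let $\mathcal Y=\{0,1\}$ and $\ell'(y,a)=\psi(a)-y$. Suppose there are $\theta\in[0,1]$, $\sigma\in\{-1,1\}$ and $k>0$ with $0<\psi(\theta)<1$ and
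$$\sigma\big(\psi(\theta+a)-\psi(\theta)-\psi'(\theta)a\big)\ge k|a|^{1+\alpha}\qquad\text{for }|a|\le\tfrac12 .$$
Then there are a unit vector $x$ and a distribution satisfying (Bound), with $\|w_*\|\le2$ and $\mathcal N\le D+1$, such that with probability at least $3/4$,
$$|\langle v_T,x\rangle|\ge c\sqrt{D\rho^{1+\alpha}} .$$
This distribution is well specified: $\langle\cdot,w_*\rangle$ minimizes the risk over all measurable functions.

Part (ii) covers logistic regression, with $\psi$ the sigmoid, $\theta=1$ and $\alpha=1$. For general $\alpha$, it covers $\theta=0$ and $\psi(a)=\frac12+a+\frac14|a|^{1+\alpha}$ on $[-1,1]$, continued by its tangents. Taking $D=\lfloor\tau\rfloor$ shows that the exponent $(1+\alpha)/(2+\alpha)$ is sharp for every $\alpha$. Part (i) shows that further smoothness does not raise it above $2/3$.

The distributions in Theorem 3.4 depend on $n$. The same thresholds govern fixed distributions.

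**Corollary 3.5 (Thresholds).** Let $\dim\mathcal H=\infty$ and let $\ell$ be a loss from Example 3.1. Choose $\gamma_n,T_n$ with $\tau_n=\gamma_nT_n\to\infty$, and either $\gamma_n\to0$ or $\gamma_n\le1/\sup\ell''$. Let $\hat v_n$ be the last iterate computed from $n$ observations. Below, distributions are assumed to satisfy (Bound) and (Min).

(i) $\|\hat v_n\|$ is bounded in probability for every distribution if and only if $\tau_n=O(n^{1/2})$.

(ii) $\langle\hat v_n,x\rangle\to\langle w_*,x\rangle$ in probability for every distribution and every $x\in\mathcal H$ if and only if $\tau_n=O(n^{2/3})$. Otherwise, for some distribution and some $x$, the prediction is not even bounded in probability.

(iii) For the exponential loss, $\mathcal L(\hat v_n)\to\mathcal L(w_*)$ in probability for every distribution if $\tau_n=O(n^{2/3})$. If $\tau_n/(n\log n)^{2/3}$ is unbounded, then for some distribution $\mathcal L(\hat v_n)$ is not bounded in probability.

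**Remark 3.6 (Curvature is needed).** The lower bound $m$ is not assumed in [SMR21]. Without it, their time $\sqrt n$ is sharp for predictions as well. Suppose $\ell'(y_\pm,\cdot)=\mp\lambda$ on $[-1,1]$, as for the Huber loss with distant labels. For $\tau\ge\sqrt n$, take $\mathcal H=\mathbb R$, equally likely labels and $X=\epsilon$ with $\epsilon^2=c\sqrt n/\tau$. With probability bounded away from zero, the relative label imbalance is of order $n^{-1/2}$. The empirical gradient is then constant along the path, and $|v_T|\asymp(\tau/\sqrt n)^{1/2}$.

### 3.2 Discussion of related work

**Bounds on the gradient path.** The closest result is [SMR21, Proposition 4.6]. Wei, Yang and Wainwright [WYW19] use local curvature, as we do, and keep the iterates in a ball up to their stopping time. Amir, Livni and Srebro [ALS22] compare the empirical and population paths in norm, with an error containing the term $\gamma T/\sqrt n$. The recent frameworks [PZTT25, SLS26] also control the iterates in norm. For Tikhonov regularization, Marteau-Ferey et al. [MOBR19] localize through self-concordance. Translated to our notation, their sample size condition is $\mathcal N\rho\lesssim1$ in the worst case.

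By Theorem 3.4 (i), no argument that confines the path to a fixed ball can go beyond $\mathcal N\rho\lesssim1$. Theorem 3.2 reaches $\mathcal N\rho^2\lesssim1$ for the standard losses. We are not aware of earlier dimension-free pointwise bounds in this range for nonquadratic losses.

**Risk beyond the bounded regime.** For globally Lipschitz and smooth losses, stability gives an expected excess risk of order $1/\tau+\tau/n$ [HRS16, CJY18]. For such losses, the test points at which predictions diverge are too rare to affect the risk. Corollary 3.5 (iii) shows that the exponential loss does register them.

Well-specified least squares with bounded noise variance is a special case. Given the design, the spectral representation shows that a prediction has bounded mean and variance $O(\tau/n)$. The intermediate threshold is therefore invisible in that model.

**Leave-one-out arguments and bias.** Leave-one-out analysis of high-dimensional M-estimators was developed in [EBBLY13]. Ma, Wang, Chi and Chen [MWCC20] used auxiliary gradient paths to control training predictions under specific random designs, and we borrow this idea. The bias of M-estimators with many parameters is also well known [Mam89, SC19]. In dimension $p$, conditions of the form $p^{3/2}\ll n$, up to logarithms, appear in the normal approximation of contrasts [Por85, Mam89]. Our results concern a different property, and require nothing of the design beyond boundedness.

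## 4 From inexact optimization to bounded predictions

We first modify the loss. Outside $[-B,B]$, continue $\ell(y,\cdot)$ by its second-order Taylor polynomial at the nearer endpoint. This *extended loss* satisfies $m\le\ell''\le M$ and (Hölder) on all of $\mathbb R$. Its risk agrees with $\mathcal L$ on the ball of radius $B$, so $w_*$ remains a minimizer. In this section and in Appendix B, all risks and paths refer to the extended loss, and we assume (A1)–(A5) and $\gamma\le1/M$.

By the mean value formula,
$$\nabla\mathcal L(u)-\nabla\mathcal L(u')=H(u-u')\quad\text{for some }H\text{ with }m\Sigma\preceq H\preceq M\Sigma .\tag{4.1}$$
The same holds for $\widehat{\mathcal L}$ with the empirical covariance $\widehat\Sigma$. Gradient steps are therefore nonexpansive, which gives
$$\|w_t-w_*\|\le\|w_*\|,\qquad\|w_{t+1}-w_t\|\le\gamma L,\qquad\|v_{t+1}-v_t\|\le\gamma L.\tag{4.2}$$
In particular, the extension does not change the population path. Proposition 4.4 shows that it is unlikely to change the empirical one.

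### 4.1 Inexact gradient descent

Introduce the dual norms $\|u\|_+=\|\Sigma_\tau^{1/2}u\|$ and $\|u\|_-=\|\Sigma_\tau^{-1/2}u\|$. For any square integrable real random variable $a$,
$$\|X\|_-^2\le\tau,\qquad\mathbb E\|X\|_-^2\le\mathcal N,\qquad\|\mathbb E[aX]\|_-^2\le\mathbb Ea^2 .\tag{4.3}$$
The last bound follows from $\mathbb E[a\langle X,u\rangle]\le\|a\|_{L^2}\|u\|_+$.

Call a self-adjoint operator $H$ *regular* if $0\preceq H\preceq\gamma^{-1}I$ and $\Sigma_\tau\preceq\Lambda(H+\tau^{-1}I)$, where $\Lambda=4/\min\{m,1\}$. For a sequence $d=(d_t)$ and $S\le T$, let
$$\mathcal E_S(d)=\max_{t\le S}\|d_t\|^2+\gamma\sum_{t=0}^S\|d_t\|_+^2 .$$
The next lemma is a discrete form of the standard energy estimate for parabolic equations.

**Lemma 4.1 (Inexact gradient descent: Energy).** If $d_{t+1}=(I-\gamma H_t)d_t+\gamma f_t$ with regular operators $H_t$, then for $S\le T$,
$$\mathcal E_S(d)\le C\Big(\|d_0\|^2+\gamma\sum_{t<S}\|f_t\|_-^2\Big).$$

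Gradient errors of size $\varepsilon$ in an arbitrary direction can displace a path by $\tau\varepsilon$. By Lemma 4.1 and (4.3), errors of the form $\mathbb E[aX]$ with $\|a\|_{L^2}\le\varepsilon$ displace it by only $C\sqrt\tau\,\varepsilon$.

The *mean path* $\mu_t=\mathbb Ev_t$ is a population gradient iteration with errors of this form. For $\alpha=1$, they have size $\tau/n$. This is the source of the term $\tau^{3/2}/n$.

### 4.2 Prediction concentration

Let $Z_{n+1},\dots,Z_{2n}$ be an independent second sample with empirical covariance $\widehat\Sigma'$. Put $\xi=\|\nabla\widehat{\mathcal L}(w_*)\|_-$. Let $\Omega_0$ be the event on which $\widehat\Sigma-\Sigma$ and $\widehat\Sigma'-\Sigma$ both lie between $-\frac12\Sigma_\tau$ and $\frac12\Sigma_\tau$, and
$$\sum_{j=1}^{2n}\|X_j\|_-^2\le4n\mathcal N,\qquad\xi^2\le\mathcal N/\tau .$$

**Lemma 4.2 (Concentration event).** If $\rho\le c$, then $\mathbb P(\Omega_0^c)\le C\tau e^{-c/\rho}$. Moreover,
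$$\mathbb P(\xi\ge r)\le2e^{-cnr^2/\mathcal N}\qquad\text{for }0\le r\le\sqrt{\mathcal N/\tau}.$$
On $\Omega_0$, we have $\mathcal E_T(v-w_*)\le C(1+\tau\xi^2)$.

Gradient concentration is thus used at the single point $w_*$. The main step is the following proposition.

**Proposition 4.3 (Prediction concentration).** There is a constant $c_1>0$ with the following property. Let $q\ge2\log n$, and suppose $\mathcal N\rho^{1+\alpha}\le c_1$ and $\rho^\alpha q\log n\le c_1$. Then, for all $t\le T$, $\|x\|\le1$ and $2\le p\le q$,
$$\|\langle v_t-\mu_t,x\rangle\|_{L^p}\le C\sqrt{p\rho^\alpha},\tag{4.4}$$
$$\|\mu_t-w_t\|^2\le C(\rho^\alpha+\mathcal N\rho^{1+\alpha}),\tag{4.5}$$
$$\|\langle v_t-w_t,x\rangle\|_{L^q}\le\tfrac16,\qquad\|\langle v_t-w_t,X_1\rangle\|_{L^q}\le\tfrac16 .\tag{4.6}$$

Replacing one observation can move $v_T$ by order $\tau/n$, so bounded differences would give fluctuations of order $\tau/\sqrt n$. The gain in (4.4) arises because the $n$ displacements cannot all be aligned with $x$.

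**Proposition 4.4 (Removing the extension).** Under the assumptions of Proposition 4.3, with probability at least $1-n(4L\tau+1)3^{-q}$, we have $|\langle v_t,X_j\rangle|\le B$ for all $t\le T$ and $j\le n$. On this event, the empirical paths of the original and extended losses agree up to time $T$.

## 5 A distribution that biases the path

Assume (Conv), (Sym), and (Curv) on $[-1,1]$. Let $\eta\in(0,1/8]$ be a small constant. Let $\pi,s\in(0,1/2]$ with $\pi\tau\ge4\eta$, and put $\epsilon^2=\eta/(\pi\tau)$. Take orthonormal vectors $e_0,\dots,e_d$ with $d=100n^2$. A *block* is the measure on $\mathcal H\times\mathcal Y$ that places

- mass $\pi/2$ at $(\epsilon e_0,y_-)$;
- mass $\pi/2$ uniformly on the $2d$ points $(\epsilon e_0\pm se_i,\,y_+)$, $1\le i\le d$;
- mass $1/(40n)$ at each of $(e_0,y_+)$ and $(e_0,y_-)$.

Its contribution to $\nabla\mathcal L(0)$ is zero. In a typical sample, each positive example has a direction of its own, along which gradient descent partly fits it. This weakens its pull on the shared coordinate $e_0$, so the negative examples prevail there. The last two points are usually absent from the sample, but they count in the risk.

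**Lemma 5.1 (Drift in a block).** There are constants $\eta,c,C$ with the following property. Suppose the distribution is a block plus a measure under which $X$ is orthogonal to $e_0,\dots,e_d$. Let $r=s^2\tau/n$, and assume $r\le\eta$ and $r^2n\pi\ge C$. Then, with probability at least $3/4$, both $z=v_T$ and $z=\bar v_T$ satisfy
$$\langle z,e_0\rangle\le-c\,r\sqrt{\pi\tau},\qquad\|z\|^2\ge c\,r^2n\pi .$$

## 6 Conclusion

For locally strongly convex losses with a Hölder second derivative, the predictions of gradient descent remain bounded for polynomially longer than its norm. For the standard losses, the two times are $n^{2/3}$ and $n^{1/2}$, and both are sharp.

Running longer does not improve the best rate under (Min). The results determine how far one may overshoot the optimal stopping time. Our constants are not explicit, and for the logistic and exponential losses they grow exponentially with $\|w_*\|$. A gap of $(\log n)^{2/3}$ remains in Corollary 3.5 (iii).

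## References

[ALS22] I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.

[BBLM05] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.

[CJY18] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.

[EBBLY13] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

[FSS18] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

[HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

[LRZ16] J. Lin, L. Rosasco, D.-X. Zhou. Iterative regularization for learning with convex loss functions. *JMLR* 17, 2016.

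[Mam89] E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17, 1989.

[MOBR19] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

[MWCC20] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

[Por85] S. Portnoy. Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large, II. *Ann. Statist.* 13, 1985.

[PS86] I. Pinelis, A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 1986.

[PZTT25] S. Paik, K. Zhou, M. Telgarsky, R. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[Rud91] W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

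[SC19] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.

[SLS26] M. Schölpple, F. Liu, I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.

[SMR21] B. Stankewitz, N. Mücke, L. Rosasco. From inexact optimization to learning via gradient concentration. arXiv:2106.05397.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[WYW19] Y. Wei, F. Yang, M. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. *IEEE Trans. Inf. Theory* 65, 2019.

[YRC07] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.* 26, 2007.

## A Appendix: Proofs for Section 3

We use the classical bound for exact gradient descent on a convex $M$-smooth function $F$, started at $0$ with $\gamma\le1/M$. The last and the averaged iterate $z$ both satisfy
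$$F(z)-F(w)\le\frac{\|w\|^2}{2\tau}\qquad\text{for all }w.\tag{A.1}$$
This is the noiseless case of [SMR21, Proposition 3.3 (i)], combined with the monotonicity of the function values.

**Proof of Theorem 3.2 (Bounded predictions).** Set $q=c_1\rho^{-\alpha}/\log n$. By (3.1), $q\ge(c_1/c)\log^2(n/\delta)$. For small $c$, Propositions 4.3 and 4.4 therefore apply. Each of the following events for the extended path fails with probability at most $\delta/4$:

1. the event of Proposition 4.4;
2. the event $\Omega_0$;
3. $\xi^2\le C\mathcal N\log(2/\delta)/n$;
4. $|\langle v_T-\mu_T,x\rangle|\le C\sqrt{\rho^\alpha\log(2/\delta)}$.

For the second and third, use Lemma 4.2 and $\rho\log(n/\delta)\le c$. For the fourth, use (4.4) and Markov's inequality with $p=\max\{2,\log(4/\delta)\}$.

On their intersection, the original and extended paths agree. Now (3.2) follows from (4.5), and (3.3) follows from Proposition 4.4 and Lemma 4.2. ∎

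**Proof of Theorem 3.3 (Excess risk).** Keep $q$ and work on events 1–3 above. Let $z$ be the last or averaged iterate of the extended path, and put $u=z-w_*$. By (A.1) and the curvature of the extended loss,
$$\frac m2\langle u,\widehat\Sigma u\rangle\le\frac{\|w_*\|^2}{2\tau}+\xi\|u\|_+ .$$
Lemma 4.2 gives $\|u\|^2\le C(1+\tau\xi^2)$. Hence, on $\Omega_0$,
$$\|u\|_+^2\le2\langle u,\widehat\Sigma u\rangle+\frac2\tau\|u\|^2\le C\big(\tau^{-1}+\xi^2+\xi\|u\|_+\big),$$
and so $\|u\|_+^2\le C(\tau^{-1}+\xi^2)$. The excess risk for the extended loss is at most $\frac M2\|u\|_+^2$, which is of the claimed order.

It remains to compare the two risks. By (Growth), the losses differ at $a$ by at most $Ce^{C|a|}\mathbf 1\{|a|>B\}$. The risks at $z$ thus differ by at most $Ce^{C\|z\|}\Pi(z)$, where $\Pi(z)=\mathbb P_X(|\langle X,z\rangle|>B)$.

Since $\|w_t\|\le B-1$, the first bound in (4.6) gives $\mathbb E\,\Pi(z)\le6^{-q}$. For the average, apply Minkowski's inequality first. So, except on an event of probability $\delta/4$, both iterates satisfy $\Pi(z)\le8\cdot6^{-q}/\delta$. Furthermore, by (3.1),
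$$\|z\|\le C\Big(1+\sqrt{\mathcal N\rho\log(2/\delta)}\Big)\le C\sqrt{\rho^{-\alpha}\log(2/\delta)}\le\frac{C\sqrt c}{c_1}\,q .$$
For small $c$, this yields $e^{C\|z\|}\le2^q$. The risks therefore differ by at most $C3^{-q}/\delta\le C/n\le C/\tau$. ∎

**Proof of Theorem 3.4 (Lower bounds).**

(i) Take a block with $s=1/2$ and $\pi=D/(2\tau)$, and put the remaining mass at $X=0$. Then $w_*=0$, and $\tau\,\mathbb E\|X\|^2\le D/4+1/20$, so $\mathcal N\le D$. We have $r=\rho/4$ and $r^2n\pi=D\rho/32$. Lemma 5.1 gives the first two bounds with $x=e_0$. For the exponential loss, the point $(e_0,1)$ contributes $e^{-\langle z,e_0\rangle}/(40n)$ to the risk.

(ii) Let $\eta$ be small. Until it is fixed at the end, constants do not depend on it. Take orthonormal $e_0,\dots,e_D$. For each $1\le i\le D$, let $X=\frac12(e_0+e_i)$ with probability $\eta/\tau$, and otherwise let $X=\frac12e_0$. Let $Y$ be independent of $X$ with $\mathbb EY=\psi(\theta)$.

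The optimal prediction is the constant $\theta$, attained by $w_*=2\theta e_0$. Also $\mathcal N\le\operatorname{rank}\Sigma=D+1$.

Let $n_i$ count the observations with $X_j=\frac12(e_0+e_i)$, and put $\nu=\eta/\rho$. By Chernoff's bound, all $n_i$ lie in $[\nu/2,2\nu]$ except with probability $2De^{-\nu/8}$. We condition on a design with this property. Then $\sum_in_i/n\le2\eta$, and $h_i=\gamma n_i/(4n)$ satisfies $h_iT\in[\eta/8,\eta/2]$.

Let $\zeta_i$ be the average of $Y_j-\psi(\theta)$ over group $i$, and $\zeta$ its average over the whole sample. Put
$$\phi(a)=\psi(\theta+a)-\psi(\theta),\qquad a_{t,i}=\tfrac12\langle v_t,e_i\rangle,\qquad b_t=\tfrac12\langle v_t,e_0\rangle-\theta .$$
The iteration reads
$$a_{t+1,i}=a_{t,i}-h_i\big(\phi(b_t+a_{t,i})-\zeta_i\big),\qquad b_{t+1}=b_t-\frac\gamma4\big(\phi(b_t)+R_t\big),$$
where
$$R_t=\sum_i\frac{n_i}n\big(\phi(b_t+a_{t,i})-\phi(b_t)\big)-\zeta .$$

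*The decoupled iteration.* Define $\tilde a_{t,i}$ by the first recursion with $b_t$ replaced by $0$. These sequences are independent across $i$. For $|a|\le1/2$, we have $\phi(a)/a\in[m,M]$. Since $h_iTM\le1/2$, induction gives
$$\tfrac12h_it|\zeta_i|\le|\tilde a_{t,i}|\le h_it|\zeta_i|\le\tfrac12 .$$
The second and fourth moments of $\zeta_i$ are of orders $\nu^{-1}$ and $\nu^{-2}$. Hölder's inequality thus gives $\mathbb E|\zeta_i|^{1+\alpha}\asymp\nu^{-(1+\alpha)/2}$. With $\omega=(\eta\rho)^{(1+\alpha)/2}$, we obtain
$$\mathbb E|\tilde a_{t,i}|^{1+\alpha}\asymp(t/T)^{1+\alpha}\omega .$$
Write $\phi(a)=\phi'(0)a+Q(a)$, so that $k|a|^{1+\alpha}\le\sigma Q(a)\le K|a|^{1+\alpha}$. Taking expectations in the recursion,
$$\mathbb E\tilde a_{t,i}=-h_i\sum_{u<t}(1-h_i\phi'(0))^{t-1-u}\,\mathbb EQ(\tilde a_{u,i}).$$
The geometric factors lie in $[1/2,1]$ and $T\ge2$. Therefore
$$-\sigma\,\mathbb E\tilde a_{T,i}\ge c\eta\omega,\qquad|\mathbb E\phi(\tilde a_{t,i})|\le C\omega,\qquad\mathbb E\tilde a_{t,i}^2\le\eta^2/n_i .\tag{A.2}$$
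By independence, $\tilde R_t=\sum_i\frac{n_i}n\phi(\tilde a_{t,i})-\zeta$ satisfies $\mathbb E|\tilde R_t|\le C(\eta\omega+n^{-1/2})$.

*The effect of the intercept.* Work on the event $|\zeta|\le m/2$. We claim that $|b_t|\le1$ and $|a_{t,i}|\le1/2$ for all $t\le T$. If this holds up to time $t$, then $|a_{t+1,i}|\le C\eta$, $|R_t|\le m$, and
$$|b_{t+1}|\le(1-\gamma m/4)|b_t|+\gamma|R_t|/4 .$$
The claim follows by induction.

Let $\beta=\frac1T\sum_{t<T}|b_t|$. Summing the last display gives
$$m\beta\le\frac4\tau+\frac1T\sum_{t<T}|R_t| .$$
The map $a\mapsto a-h_i\phi(a)$ is nonexpansive on $[-\frac12,\frac12]$, so $|a_{t,i}-\tilde a_{t,i}|\le\eta M\beta$. Consequently $|R_t-\tilde R_t|\le C\eta(|b_t|+\beta)$. For small $\eta$, we conclude that
$$\beta\le C\Big(\frac1\tau+\frac1T\sum_{t<T}|\tilde R_t|\Big).$$

*Conclusion.* The assumptions on $D$ imply $\tau^{-1}\le n^{-1/2}\le\sqrt{\rho/D}$. Apply Markov's inequality to $\frac1T\sum_t|\tilde R_t|$, and Chebyshev's inequality to $\zeta$ and $\frac1D\sum_i\tilde a_{T,i}$. By (A.2), with conditional probability at least $0.9$,
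$$-\frac\sigma D\sum_ia_{T,i}\ge(c\eta-C\eta^2)\,\omega-C\sqrt{\rho/D}.$$
Fix $\eta$ so that the first coefficient is positive. Since $\sqrt{\rho/D}\le\rho^{(1+\alpha)/2}/\sqrt{D\rho}$, the right-hand side is at least $c\rho^{(1+\alpha)/2}$ once $D\rho$ is large. The design event has probability at least $0.9$ once $\rho\log n$ is small. The result follows with $x=D^{-1/2}\sum_{i=1}^De_i$. ∎

**Proof of Corollary 3.5 (Thresholds).**

*Sufficiency.* Fix a distribution, and let $\lambda_i$ be the eigenvalues of $\Sigma$. By dominated convergence, $\sum_i\lambda_i/(1+\tau\lambda_i)\to0$, so $\mathcal N=o(\tau)$. If $\tau_n=O(n^{2/3})$, then $\mathcal N\rho^2\to0$, and (3.1) holds eventually for each fixed $\delta$. Sufficiency in (i) follows from (3.3), and in (iii) from Theorem 3.3.

For (ii), by (3.2) it suffices to show that the last population iterate converges weakly to $w_*$. The difference $w_T-w_*$ is bounded and lies in $(\ker\Sigma)^\perp$. By (A.1) and (Curv),
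$$\langle w_T-w_*,\Sigma(w_T-w_*)\rangle\le C/\tau .$$
Its inner product with each element of the range of $\Sigma$ therefore tends to zero. This range is dense in $(\ker\Sigma)^\perp$.

*Necessity.* Let $r_n=\min\{\eta,\tau_n/(4n)\}$ and $s_n^2=r_nn/\tau_n$, with $\eta$ from Lemma 5.1. Then
$$r_n^2n=\min\Big\{\eta^2n,\frac{\tau_n^2}{16n}\Big\},\qquad r_n^2\tau_n=\min\Big\{\eta^2\tau_n,\frac{\tau_n^3}{16n^2}\Big\}.$$
If $\tau_n/n^{1/2}$ is unbounded, then $r_n^2n\to\infty$ along a subsequence. In the negative case of (ii), we can also arrange $r_n^2\tau_n\to\infty$. In that of (iii), we can arrange $r_n^2\tau_n/\log^2n\to\infty$.

Put $\pi_i=2^{-i-1}$. Choose $n_i\ge2^i$ from the subsequence so sparsely that these quantities still diverge after multiplication by $\pi_i$, and so that Lemma 5.1 applies with parameters $(n_i,\tau_{n_i},\pi_i,s_{n_i})$. Place the corresponding blocks in mutually orthogonal subspaces, and put the remaining mass at $X=0$. This defines one distribution with $w_*=0$.

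At sample size $n_i$, apply Lemma 5.1 to block $i$. This proves (i), and (iii) follows as in Theorem 3.4 (i).

For (ii), the lemma gives unit vectors $x_i$ and numbers $\kappa_i\to\infty$ with $\mathbb P(|\langle\hat v_{n_i},x_i\rangle|\ge\kappa_i)\ge3/4$. The maps $x\mapsto\langle\hat v_n,x\rangle$ are continuous and linear from $\mathcal H$ to $L^0(\mathbb P)$, and we have just shown that they are not equicontinuous. By the Banach–Steinhaus theorem, a pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous [Rud91, Theorem 2.6]. Hence, for some $x$, the sequence $\langle\hat v_n,x\rangle$ is not bounded in probability. ∎

## B Appendix: Proofs for Section 4

We use three published inequalities.

**(I1)** [PS86] Let $\zeta_j$ be i.i.d. centered Hilbert space valued variables with $\|\zeta_j\|\le U$ and $\mathbb E\|\zeta_j\|^2\le s^2$. Then
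$$\mathbb P\Big(\Big\|\frac1n\sum_{j=1}^n\zeta_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{nr^2}{2s^2+2Ur}\Big).$$

**(I2)** [Tro15, Theorem 7.3.1] Let $W_j$ be independent centered symmetric matrices with $\|W_j\|\le U$ and $\sum_j\mathbb EW_j^2\preceq V$. For $r\ge\|V\|^{1/2}+U/3$,
$$\mathbb P\Big(\Big\|\sum_jW_j\Big\|>r\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{r^2}{2\|V\|+2Ur/3}\Big).$$
It carries over to the operators below by finite-dimensional projection.

**(I3)** [BBLM05, Theorem 2] Let $F$ be a function of independent variables, and let $F^j$ be its value when the $j$-th variable is replaced by an independent copy. For $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le4\sqrt p\,\Big\|\Big(\sum_j(F-F^j)^2\Big)^{1/2}\Big\|_{L^p}.$$

**Proof of Lemma 4.1 (Inexact gradient descent: Energy).** Take the inner product of the recursion with $d_{t+1}$. Since $I-\gamma H_t\succeq0$,
$$2\langle d_{t+1},(I-\gamma H_t)d_t\rangle\le\langle d_{t+1},(I-\gamma H_t)d_{t+1}\rangle+\|d_t\|^2 .$$
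This gives
$$\|d_{t+1}\|^2+\gamma\langle d_{t+1},H_td_{t+1}\rangle\le\|d_t\|^2+2\gamma\|d_{t+1}\|_+\|f_t\|_- .$$
Put
$$P=\gamma\sum_{t=1}^S\|d_t\|_+^2,\qquad Q=\gamma\sum_{t<S}\|f_t\|_-^2,\qquad U=\|d_0\|^2+2\sqrt{PQ}.$$
Summation shows that $\max_{t\le S}\|d_t\|^2$ and $\gamma\sum_{t<S}\langle d_{t+1},H_td_{t+1}\rangle$ are both at most $U$. Regularity and $\gamma S\le\tau$ then give $P\le2\Lambda U$. Thus $U\le\|d_0\|^2+U/2+4\Lambda Q$, which bounds $U$ and $P$. Finally, regularity gives $\gamma\|d_0\|_+^2\le2\Lambda\|d_0\|^2$. ∎

**Proof of Lemma 4.2 (Concentration event).** Apply (I2) to
$$W_j=\Sigma_\tau^{-1/2}(X_j\otimes X_j-\Sigma)\Sigma_\tau^{-1/2}$$
with $U=\tau$, $r=n/2$ and $V=n\tau(\Sigma\Sigma_\tau^{-1}+e\otimes e)$, where $e$ is any unit vector. Here $n\tau\le\|V\|\le2n\tau$ and $\operatorname{tr}V/\|V\|\le2\tau$. So the covariance conditions fail with probability at most $C\tau e^{-c/\rho}$.

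The variables $\|X_j\|_-^2$ lie in $[0,\tau]$ and have mean at most $\mathcal N$. By Chernoff's bound, their sum exceeds $4n\mathcal N$ with probability at most $e^{-c/\rho}$.

The vectors $\ell'(Y_j,\langle X_j,w_*\rangle)\Sigma_\tau^{-1/2}X_j$ are centered. Apply (I1) with $U=L\sqrt\tau$ and $s^2=L^2\mathcal N$. For $r\le\sqrt{\mathcal N/\tau}$, we have $Ur\le L\mathcal N$, which gives the tail bound for $\xi$. Its endpoint case completes the bound on $\mathbb P(\Omega_0^c)$.

Finally, by (4.1),
$$v_{t+1}-w_*=(I-\gamma H_t)(v_t-w_*)-\gamma\nabla\widehat{\mathcal L}(w_*),$$
where $H_t$ is regular on $\Omega_0$. Apply Lemma 4.1. ∎

**Proof of Proposition 4.3 (Prediction concentration).** The claims are trivial at $t=0$. Fix $1\le S\le T$ and assume (4.6) for all $t<S$. We prove (4.4)–(4.6) for all $t\le S$. The constants $C$ below depend neither on $S$ nor on $c_1$.

For small $c_1$, Lemma 4.2 gives $\mathbb P(\Omega_0^c)\le n^{-10q}$. By (4.2), every gradient path has norm at most $L\tau$ and energy $\mathcal E_T$ at most $C\tau^3$. These deterministic bounds handle all contributions from $\Omega_0^c$. On $\Omega_0$,
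$$\sum_{j=1}^{2n}\langle X_j,u\rangle^2\le3n\|u\|_+^2\qquad\text{for all }u.\tag{B.1}$$

*Step 1: The derivatives along the path.* For $j\le2n$, let $g_{t,j}=\ell'(Y_j,\langle X_j,v_t\rangle)$, and put
$$G=1+\max_{j\le2n}\Big(\frac1T\sum_{t<S}g_{t,j}^2\Big)^{1/2}.$$
We have $|g_{t,j}|\le L+M|\langle X_j,v_t-w_t\rangle|$. The induction hypothesis gives $\|g_{t,j}\|_{L^q}\le L+M$, by symmetry for $j\le n$ and by independence for $j>n$. By Minkowski's inequality and $q\ge\log n$,
$$\|G\|_{L^q}\le1+(2n)^{1/q}(L+M)\le C.\tag{B.2}$$

*Step 2: Replacing one observation.* For $j\le n$, let $v^j$ be the path computed with $Z_{n+j}$ in place of $Z_j$, and put $d^j=v^j-v$. Then
$$d^j_{t+1}=(I-\gamma H_t^j)d_t^j+\gamma f_t^j,\qquad f_t^j=\frac1n\big(g_{t,j}X_j-g_{t,n+j}X_{n+j}\big).$$
Here $H^j_t$ is the Hessian of the modified empirical risk, averaged over the segment from $v_t$ to $v_t^j$.

Since $X_j\otimes X_j/n\preceq\rho\Sigma_\tau$, on $\Omega_0$ the modified empirical covariance plus $\tau^{-1}I$ is at least $\frac14\Sigma_\tau$. So $H_t^j$ is regular there, and Lemma 4.1 gives
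$$\mathcal E_S(d^j)\le\frac C{n^2}(h_j+h_{n+j}),\qquad h_j=\gamma\sum_{t<S}g_{t,j}^2\|X_j\|_-^2 .$$
By (4.3), $h_j\le\tau^2G^2$. Also $g_{t,j}^2\le2L^2+2M^2\langle X_j,v_t-w_*\rangle^2$. Thus, on $\Omega_0$, (B.1) and Lemma 4.2 give
$$\sum_{j\le2n}h_j\le8L^2\tau n\mathcal N+6M^2\tau n\,\mathcal E_T(v-w_*)\le C\tau n\mathcal N .$$
We have shown that on $\Omega_0$,
$$\max_j\mathcal E_S(d^j)\le C\rho^2G^2,\qquad\sum_j\mathcal E_S(d^j)\le C\rho\mathcal N .\tag{B.3}$$

*Step 3: Fluctuations.* Let $\widehat H_t=\nabla^2\widehat{\mathcal L}(v_t)$, which does not depend on $j$. Split $d^j=l^j+r^j$, where both parts start at zero and
$$l^j_{t+1}=(I-\gamma\widehat H_t)l_t^j+\gamma f_t^j,\qquad r_{t+1}^j=(I-\gamma\widehat H_t)r_t^j+\gamma(\widehat H_t-H_t^j)d_t^j .$$
Work on $\Omega_0$. By (Hölder) and (B.1),
$$\pm(\widehat H_t-H^j_t)\preceq\big(M\rho+3K\|d_t^j\|^\alpha\big)\Sigma_\tau .$$
The first term accounts for the replaced observation, and the second for the change of base point. By (B.3), it follows that $\|(\widehat H_t-H_t^j)d_t^j\|_-\le C\rho^\alpha G\|d_t^j\|_+$. Lemma 4.1 and (B.3) now yield
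$$\sum_j\mathcal E_S(r^j)\le CG^2\mathcal N\rho^{1+2\alpha}\le CG^2\rho^\alpha .\tag{B.4}$$

For the linear part, fix $s\le S$ and $\|x\|\le1$. Define $u_s=x$ and $u_t=(I-\gamma\widehat H_t)u_{t+1}$ for $t<s$. Then
$$\langle l_s^j,x\rangle=\gamma\sum_{t<s}\langle f_t^j,u_{t+1}\rangle .$$
Lemma 4.1 in reversed time gives $\gamma\sum_{t\le s}\|u_t\|_+^2\le C$. By the Cauchy–Schwarz inequality in $t$, followed by (B.1),
$$\sum_{j=1}^n\langle l_s^j,x\rangle^2\le\frac{2\tau G^2}{n^2}\,\gamma\sum_{t<s}\sum_{j=1}^{2n}\langle X_j,u_{t+1}\rangle^2\le CG^2\rho .\tag{B.5}$$
Thus $\sum_j\langle d_s^j,x\rangle^2\le CG^2\rho^\alpha$ on $\Omega_0$. The same sum is always at most $4nL^2\tau^2$. Inequality (I3) and (B.2) prove (4.4).

We also need a finer bound on $V_t(x)=\operatorname{Var}\langle v_t,x\rangle$. Put
$$\chi_t(x)=\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_j\langle r_t^j,x\rangle^2\Big].$$
By (I3) with $p=2$ and (B.5), $V_t(x)\le C(\rho+\chi_t(x))$. By (B.4), $\chi_t(x)\le C$. Distinguishing the cases $\chi_t(x)\le\rho$ and $\chi_t(x)>\rho$, we obtain
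$$V_t(x)^{1+\alpha}\le C\big(\rho^\alpha V_t(x)+\chi_t(x)\big).$$
Now integrate over $x\sim\mathbb P_X$ and sum over $t$. We have $\int V_t\,d\mathbb P_X\le\mathbb E\|v_t-w_*\|_+^2$. Since $\mathbb E\xi^2\le L^2\mathcal N/n$, Lemma 4.2 gives $\mathbb E\,\mathcal E_T(v-w_*)\le C(1+\rho\mathcal N)$. Using (B.4) for the terms $\chi_t$, we arrive at
$$\gamma\sum_{t<S}\int V_t^{1+\alpha}\,d\mathbb P_X\le C\rho^\alpha(1+\rho\mathcal N)+C\mathcal N\rho^{1+2\alpha}\le C(\rho^\alpha+\mathcal N\rho^{1+\alpha}).\tag{B.6}$$

*Step 4: The mean path.* By symmetry, $\mathbb E\nabla\widehat{\mathcal L}(v_t)=\mathbb E[g_{t,1}X_1]$. Hence
$$\mu_{t+1}=\mu_t-\gamma\big(\nabla\mathcal L(\mu_t)+\mathbb E[(a_t+b_t)X_1]\big),$$
where
$$a_t=g_{t,1}-\ell'(Y_1,\langle X_1,v_t^1\rangle),$$
$$b_t=\mathbb E\big[\ell'(Y_1,\langle X_1,v_t^1\rangle)\mid Z_1\big]-\ell'(Y_1,\langle X_1,\mu_t\rangle).$$
We have $a_t^2\le M^2\tau\|d_t^1\|_+^2$. By symmetry and (B.3),
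$$\gamma\sum_{t<S}\mathbb Ea_t^2\le\frac{M^2\tau}n\,\mathbb E\sum_j\mathcal E_S(d^j)\le C\mathcal N\rho^2 .$$

The vector $v^1_t$ is independent of $Z_1$ and has the law of $v_t$. The linear term in the Taylor expansion of $b_t$ therefore vanishes. By (Hölder) and Jensen's inequality, $b_t^2\le K^2V_t(X_1)^{1+\alpha}$. So $\gamma\sum_{t<S}\mathbb Eb_t^2$ is controlled by (B.6).

By (4.1), the sequence $\mu-w$ satisfies the recursion of Lemma 4.1 with $f_t=-\mathbb E[(a_t+b_t)X_1]$. That lemma and (4.3) prove (4.5).

*Step 5: Closing the induction.* By (4.4) and (4.5),
$$\sup_{\|x\|\le1}\|\langle v_S-w_S,x\rangle\|_{L^q}\le C\Big(\sqrt{q\rho^\alpha}+\sqrt{\mathcal N\rho^{1+\alpha}}\Big)\le C\sqrt{c_1}.$$
By independence, the same bound holds for $\langle v_S^1-w_S,X_1\rangle$. This variable differs from $\langle v_S-w_S,X_1\rangle$ by at most $\|d_S^1\|$. By (B.2) and (B.3), the $L^q$ norm of $\|d_S^1\|$ is at most $C\rho\le Cc_1$. For small $c_1$, we obtain (4.6) at time $S$. ∎

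**Proof of Proposition 4.4 (Removing the extension).** Consider the multiples of $\lceil1/(4L\gamma)\rceil$ in $\{0,\dots,T\}$. There are at most $4L\tau+1$ of them. By (4.6), Markov's inequality and a union bound, $|\langle v_t-w_t,X_j\rangle|\le1/2$ at all these times and for all $j\le n$, with the stated probability.

By (4.2), $v_t-w_t$ is always within distance $1/2$ of its value at the preceding such time. Hence $|\langle v_t,X_j\rangle|\le2\|w_*\|+1=B$ for all $t\le T$. The derivatives of the two losses agree on $[-B,B]$, so the paths agree by induction. ∎

## C Appendix: Proofs for Section 5

**Proof of Lemma 5.1 (Drift in a block).** Until $\eta$ is fixed, constants do not depend on it. Let $n_-$ and $n_+$ count the observations from the first and second parts of the block. Consider the event that

- the third part is not observed;
- no direction $e_i$ with $i\ge1$ is observed twice;
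- $|n_\pm-n\pi/2|\le\eta rn\pi/2$.

It fails with probability at most $\frac1{20}+\frac1{100}+4e^{-\eta^2r^2n\pi/6}$. On this event, $n\pi/4\le n_\pm\le n\pi$.

By orthogonality, observations outside the block do not affect its coordinates. At time $t$, every negative example has prediction $a_t=\epsilon\langle v_t,e_0\rangle$. Every positive example has prediction $a_t+b_t$, where $b_t$ is the contribution of its own direction. Starting from $a_0=b_0=0$,
$$b_{t+1}=b_t-\frac rT\,\ell'(y_+,a_t+b_t),\qquad a_{t+1}=a_t-\frac\eta TF_t,$$
where
$$F_t=\frac{n_+\ell'(y_+,a_t+b_t)+n_-\ell'(y_-,a_t)}{n\pi}.$$

We claim that for $t\le T$,
$$|a_t|\le\lambda r,\qquad\frac{\lambda rt}{2T}\le b_t\le\frac{2\lambda rt}T .$$
Suppose this holds up to time $t$. For small $\eta$, we have $|a_t|+|b_t|\le\min\{1,\lambda/(2M)\}$. Hence $-\ell'(y_+,a_t+b_t)\in[\lambda/2,2\lambda]$, which gives the claim for $b_{t+1}$. Next,
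$$F_t=\frac{n_+}{n\pi}\big(\ell'(y_+,b_t)-\ell'(y_+,0)\big)+R_t,\qquad|R_t|\le2M|a_t|+\lambda\eta r .$$
The first term lies in $[mb_t/4,Mb_t]$. Thus $|F_u|\le Cr$ for $u\le t$, and $|a_{t+1}|\le C\eta r\le\lambda r$. This proves the claim.

The same computation shows $|R_t|\le C\eta r$ throughout. Summing the recursion,
$$a_t\le-\eta r\,m\lambda\,\frac{t(t-1)}{16T^2}+C\eta^2r .$$
For $T\ge2$, the quantity $t(t-1)/T^2$ is at least $1/4$ at $t=T$, and so is its average over $1\le t\le T$. Fixing $\eta$ small, both $a_T$ and $\frac1T\sum_{t=1}^Ta_t$ are at most $-cr$. Division by $\epsilon$ gives the first bound.

Each of the $n_+$ observed directions $e_i$ carries a coordinate of $z$ of modulus at least $\lambda r/(4s)$. This gives the second bound. Finally, the failure probability is below $1/4$ once $r^2n\pi\ge C$. ∎
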